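# Sharp Thresholds for Stabilization of Large-Scale $n+m$ Hyperbolic PDE Systems with Slow Channels by Continuum Backstepping Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping kernels computed for a continuum of linear hyperbolic PDEs are known to stabilize the corresponding $n+m$ system once $n$ is large enough. We ask how the required number $n^*$ of channels depends on the slowest transport speed. For smooth parameters and rightward speeds $\varepsilon+y\,a(x,y)$ with $a>0$, the answer is governed by the index $\gamma=\int_0^1\max\{\sigma(x,0,0),0\}/a(x,0)\,dx$, where $\sigma$ is the coupling within the ensemble. We prove that $n^*\le\varepsilon^{-\gamma-o(1)}$, and that $n^*$ stays bounded down to $\varepsilon=0$ if $\gamma<1$.

When $\sigma(x,0,0)>0$ and an explicit coefficient $\chi$ is nonzero, we find the exact critical index. It is $1$ if $\chi>0$ and $2$ if $\chi<0$. Below it, $n^*$ is bounded. Above it, $n^*=\varepsilon^{-\gamma+o(1)}$, and for $\varepsilon=0$ every sufficiently large system is unstable, although its gains are within $O(1/n)$ of gains that stabilize it in finite time. We also give the asymptotics of the unstable eigenvalues.

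In all these cases, an arbitrarily small correction of the continuum gain, independent of $n$ and $\varepsilon$, makes $n^*$ bounded.

## 1. Introduction

### 1.1. Motivation

Humaloja and Bekiaris-Liberis [1] stabilize a system of $n+m$ hyperbolic PDEs by sampling the backstepping kernels of its continuum limit, so that the cost of the design does not grow with $n$. Their guarantee [1, Thm 3] holds for sufficiently large $n$. The Lyapunov weights proposed there for quantifying it are exponentially large in $(\min\lambda)^{-2}$, where $\lambda$ is the transport speed of the ensemble.

Slow channels are natural in large ensembles. The simplest family of distinct speeds, $\lambda_l=l/n$, is admissible for every finite $n$, but its continuum limit has minimum speed zero. The kernel equations give no sign of trouble, because their boundary data involve $1/(\lambda+\mu_j)$ rather than $1/\lambda$. This raises the question studied here: *how large must $n$ be when the slowest channel is slow, and does the method survive when that channel comes to rest in the limit?*

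### 1.2. Literature

Backstepping for $n+m$ systems was developed in [4, 5], and for ensembles in [3]. Continuum kernels were applied to finite systems in [2] for $m=1$ and in [1] for general $m$, with extensions to output feedback [6] and to large $m$ [7]. These works keep the continuum speeds away from zero. Finite systems with zero-speed states are treated in [8], under internal damping, and in [9], for an undamped $2\times2$ system. They do not involve speeds that accumulate at zero.

Several of our tools come from transport theory. Velocities near zero produce a logarithmic singularity at zero frequency in the slab transport problem; see [10] and [11, Lem. 4]. There, velocities of both signs make the coefficient of the logarithm a rank-one operator. Here it is a Volterra operator, which turns the logarithm into a power. Lemma 3 is a discrete velocity averaging estimate in the spirit of [12] and of mean value theorems for exponential sums [13]. The amplitude used in Lemma 5 is modeled on the discrete modes of Case [14]. The critical indices $1$ and $2$ reflect the sector condition for fractional-order systems [15].

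### 1.3. Contributions

We consider smooth parameters and speeds $\varepsilon+y\,a(x,y)$ with $a>0$, and we treat both sampling rules of [1].

Theorem 1 bounds the required $n$ by a power of $1/\varepsilon$. The exponent $\gamma$ depends only on the slowest channels, and for $\gamma<1$ no speed restriction remains. Theorem 2 shows that the exponent is attained beyond a critical index, and identifies that index. It assumes that the slowest channels have positive self-coupling and that $\chi\ne0$. Theorem 3 removes the instability in every case in which we prove that it occurs.

The mechanism is as follows. Up to logarithms, the slow channels act at low frequencies as a fractional integrator $s^{-\gamma}$. The sampling error closes a loop of gain $\chi/n$ around this integrator.

### 1.4. Organization

Section 2 introduces the closed-loop system and its characteristic equation. Sections 3, 4, and 5 contain the three theorems. Section 6 gives a closed-form example, and Section 7 lists the cases left open. The kernel estimates are proved in Appendix A.

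### 1.5. Notation

We write $y_l=l/n$, $\bar y=y+\varepsilon$, $\mathcal T=\{0\le\xi\le x\le1\}$, and
$$\langle g\rangle=\frac1n\sum_{l=1}^ng(y_l),\qquad \operatorname{err}[g]=\int_0^1g(y)\,dy-\langle g\rangle .$$
Thus $|\operatorname{err}[g]|\le\operatorname{Lip}(g)/n$. The norm of $L^2(0,x)$ is $\|\cdot\|_x$. Exponential stability refers to the norm $\big(\int_0^1(\langle|u|^2\rangle+|\mathbf v|^2)dx\big)^{1/2}$, for fixed $n$ and $\varepsilon$. Constants $C$, and those implicit in $O(\cdot)$, are independent of $n$, $\varepsilon$, the spatial variables, and the spectral parameter $s$.

Comparison with integrals gives, for $t\ge0$,
$$\Big\langle\frac1{t+y}\Big\rangle=\ln\Big(1+\frac1{t+1/n}\Big)+O(1),\qquad\Big\langle\frac t{(t+y)^2}\Big\rangle\le1,\qquad\langle y^{-2}\rangle\le2n.\tag{1}$$

## 2. Large-Scale Systems with Slow Channels under Continuum Kernels

### 2.1. The $n+m$ System

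As in [1], consider for $y\in\{y_1,\dots,y_n\}$
$$\begin{aligned}
u_t+\lambda(x,y)u_x&=\langle\sigma(x,y,\cdot)u\rangle+\mathbf W(x,y)\mathbf v,& u(t,0,y)&=\mathbf Q(y)\mathbf v(t,0),\\
\mathbf v_t-\mathbf M(x)\mathbf v_x&=\langle\mathbf\Theta(x,\cdot)u\rangle+\mathbf\Psi(x)\mathbf v,&\mathbf v(t,1)&=\mathbf U(t).
\end{aligned}\tag{2}$$
Here $x\in[0,1]$, the vectors $\mathbf v,\mathbf U,\mathbf\Theta$ are columns of length $m$, and $\mathbf W,\mathbf Q$ are rows.

**Assumption 1.** The speeds are $\lambda(x,y)=\varepsilon+y\,a(x,y)$, with $\varepsilon\in[0,1]$ and $a>0$, and $\mathbf M=\operatorname{diag}(\mu_j)$, with $\mu_1>\dots>\mu_m>0$. The functions $a,\mu_j,\sigma,\mathbf W,\mathbf\Theta,\mathbf\Psi,\mathbf Q$ are real, smooth on their closed domains, and independent of $n$ and $\varepsilon$. The diagonal of $\mathbf\Psi$ is zero.

Assumption 1 is in force throughout. All speeds in (2) are nonzero even when $\varepsilon=0$, so (2) is well-posed [1, Rem. 2]. Put $\sigma_0(x)=\sigma(x,0,0)$, $a_0(x)=a(x,0)$, and
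$$c=\frac{\sigma_0}{a_0},\qquad\Gamma(x)=\int_0^x\max\{c(\xi),0\}\,d\xi,\qquad\gamma=\Gamma(1).$$

### 2.2. Kernel Equations and Control Laws

For a probability measure $\nu$ on $[0,1]$, the kernel equations on $\mathcal T\times[0,1]$ are
$$\begin{aligned}
\mathbf M(x)\mathbf K_x-\big(\lambda(\xi,y)\mathbf K\big)_\xi&=\mathbf L\mathbf\Theta(\xi,y)+\textstyle\int\mathbf K(x,\xi,\eta)\sigma(\xi,\eta,y)\,d\nu(\eta),\\
\mathbf M(x)\mathbf L_x+\big(\mathbf L\mathbf M(\xi)\big)_\xi&=\mathbf L\mathbf\Psi(\xi)+\textstyle\int\mathbf K(x,\xi,\eta)\mathbf W(\xi,\eta)\,d\nu(\eta).
\end{aligned}\tag{3}$$
On $\xi=x$ one imposes $(\lambda\mathbf I+\mathbf M)\mathbf K=-\mathbf\Theta$ and $\mathbf{LM}-\mathbf{ML}=\mathbf\Psi$. On $\xi=0$ one requires
$$\mathbf G(x):=\mathbf L(x,0)\mathbf M(0)-\int\mathbf K(x,0,y)\lambda(0,y)\mathbf Q(y)\,d\nu(y)$$
to be strictly lower triangular. For $j<i$, the values $L_{i,j}(1,\cdot)$ are fixed smooth functions, independent of $\varepsilon$ and $\nu$, that agree with the diagonal condition at $(1,1)$.

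Lebesgue measure gives the *continuum kernels* of [1]. The measure $\frac1n\sum_l\delta_{y_l}$ gives the *exact kernels* of (2). Let $\Phi_j(x)=\int_0^xd\xi/\mu_j(\xi)$ and $\mathbf\Phi=\operatorname{diag}(\Phi_j)$.

**Lemma 1 (Uniform kernel estimates).** *Problem (3) has a unique bounded solution along characteristics. Its entries are Lipschitz in $(x,\xi,y,\varepsilon)$, except that $L_{i,j}$ with $j>i$ is only Lipschitz on each side of the curve $\Phi_j(\xi)=\Phi_i(x)$. All bounds are independent of $\nu$. For almost every $y$,*
$$|\mathbf K_y(x,\xi,y)-\mathbf K_y(x,x,y)|\le C(x-\xi).\tag{4}$$
*The exact and continuum kernels differ by at most $C/n$.*

The proof is in Appendix A. From now on, $\mathbf K,\mathbf L,\mathbf G$ refer to the continuum kernels. The control law of [1] is
$$\mathbf U=\int_0^1\Big(\langle\widetilde{\mathbf K}(\xi,\cdot)u\rangle+\mathbf L(1,\xi)\mathbf v\Big)d\xi,\tag{5}$$
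with either mean-value sampling ($r=1$) or pointwise sampling ($r=2$):
$$\widetilde{\mathbf K}(\xi,y_l)=n\int_{y_{l-1}}^{y_l}\mathbf K(1,\xi,y)\,dy\quad(r=1),\qquad\widetilde{\mathbf K}(\xi,y_l)=\mathbf K(1,\xi,y_l)\quad(r=2).$$
Fix one of the two rules. Let $n^*(\varepsilon)$ be the least integer such that (2), (5) is exponentially stable for all $n\ge n^*(\varepsilon)$. Set $n^*(\varepsilon)=\infty$ if there is none.

To define $\chi$, let $\mathbf k_0(y)=-\big(y\,a(1,y)\mathbf I+\mathbf M(1)\big)^{-1}\mathbf\Theta(1,y)$ and
$$\mathbf d_1=-\tfrac12\mathbf k_0'(0),\qquad\mathbf d_2=-\tfrac12\mathbf M(1)^{-1}\big[\mathbf k_0(y)\sigma(1,y,0)\big]_{y=0}^{y=1},$$
$$\mathbf b=\mathbf W(0,0)+\int_0^1\sigma(0,0,y)\mathbf Q(y)\,dy,\qquad\mathbf D_0=\mathbf I-\int_0^1\mathbf M^{-1}\mathbf G\big|_{\varepsilon=0}\,dx.$$
Then
$$\chi=\mathbf b\,\mathbf D_0^{-1}\mathbf d_r .$$
For $m=1$ we have $\mathbf D_0=1$, so $\chi$ can be read directly from the parameters.

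### 2.3. The Characteristic Equation

For $s\in\mathbb C$ and $\mathbf e\in\mathbb C^m$, let $(u,\mathbf v)$ solve the initial value problem
$$\begin{aligned}
\lambda u_x+su&=f(x,y):=\langle\sigma(x,y,\cdot)u\rangle+\mathbf W(x,y)\mathbf v,&u(0,y)&=\mathbf Q(y)\mathbf e,\\
\mathbf M\mathbf v_x&=s\mathbf v-\langle\mathbf\Theta u\rangle-\mathbf\Psi\mathbf v,&\mathbf v(0)&=\mathbf e.
\end{aligned}\tag{6}$$
In estimates we take $|\mathbf e|=1$. The function $f$ is defined for all $y\in[0,1]$. Put
$$\rho=\langle u\rangle,\qquad\varphi=f(\cdot,0),\qquad N=\langle y|u|\rangle+|\mathbf v|,$$
$$\mathbf D(s)=e^{s\mathbf\Phi(1)}\Big(\mathbf I-\int_0^1e^{-s\mathbf\Phi}\mathbf M^{-1}\mathbf G\,dx\Big).$$
The second factor of $\mathbf D$ is triangular with unit diagonal. Hence $\mathbf D^{-1}$ is entire and bounded on vertical strips. Also, $\mathbf D\to\mathbf D_0$ as $s,\varepsilon\to0$.

Given a feedback law, evaluate it on the solution of (6), and define $\mathbf X$ and $\mathcal D$ by
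$$\mathbf v(1)-\mathbf U=\mathbf D(s)\big(\mathbf I-\mathbf X(s)\big)\mathbf e,\qquad\mathcal D(s)=\det\big(\mathbf I-\mathbf X(s)\big).$$
The zeros of the entire function $\mathcal D$ are exactly the closed-loop eigenvalues.

**Lemma 2 (Spectral test and sampling error).** *There is a fixed strip $\Omega=\{0\le\operatorname{Re}s\le s_0\}$, with $s_0\ge1$, having the following properties.*

*(a) Consider (5), possibly with a function of norm at most one added to $\widetilde{\mathbf K}$. No eigenvalue has real part above $s_0$. The closed loop is exponentially stable if and only if $\mathcal D$ has no zero in $\Omega$.*

*(b) For (5) itself and $s\in\Omega$,*
$$|\mathbf X\mathbf e|\le\frac Cn\Big(1+\int_0^1\big(\langle|u|\rangle+N\big)d\xi\Big).\tag{7}$$
*If also $|s|\le1$, then*
$$n\mathbf{DXe}=\int_0^1(1-\xi)^{r-1}\Big[\mathbf d_r\rho+O\big(N+(\varepsilon+1-\xi)\langle|u|\rangle\big)\Big]d\xi+O(1).\tag{8}$$

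*Proof.* Let $\boldsymbol\beta=\mathbf v-\int_0^x(\mathbf{Lv}+\langle\mathbf Ku\rangle)d\xi$. Differentiate along (2) and integrate by parts as in [1, App. A]. A jump of $L_{i,j}$ contributes nothing, since it lies on a characteristic of $L_{i,j}$. By (3),
$$\boldsymbol\beta_t-\mathbf M\boldsymbol\beta_x=\mathbf G\boldsymbol\beta(t,0)+\mathbf R,$$
where
$$\mathbf R=\operatorname{err}[\mathbf K(x,0,\cdot)\lambda(0,\cdot)\mathbf Q]\,\mathbf v(t,0)+\int_0^x\Big(\langle\mathbf R_Ku\rangle+\operatorname{err}[\mathbf K(x,\xi,\cdot)\mathbf W(\xi,\cdot)]\,\mathbf v\Big)d\xi$$
and $\mathbf R_K(x,\xi,y)=\operatorname{err}[\mathbf K(x,\xi,\cdot)\sigma(\xi,\cdot,y)]$.

(a) Take the inner product of the eigenvalue equations with $(u,C_1\mathbf v)$. For large $C_1$, the boundary terms at $x=0$ are dissipative. The inflow term at $x=1$ is controlled by the squared state norm, because the gains are uniformly bounded. This gives $\operatorname{Re}s\le s_0$.

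With the exact kernels, the computation above gives $\mathbf R=0$. The exact law imposes $\boldsymbol\beta(t,1)=0$, so $\boldsymbol\beta$ vanishes in finite time by triangularity. After that, $u$ solves a rightward transport system with zero inflow, whose source at $x$ depends only on $u|_{[0,x]}$. Thus the whole state vanishes after some time $T$, as in [4].

Write the given law as the exact law plus $\mathbf w(t)$. By well-posedness and time invariance, the state at time $t\ge T$ is a bounded linear function of $\mathbf w|_{[t-T,t]}\in L^2$. The Riesz representation theorem then gives $\mathbf w=\mathbf w_0+\mathbf g*\mathbf w$. Here $\mathbf g,\mathbf w_0\in L^2$ are supported in $[0,T]$, and $\mathbf w_0$ depends boundedly on the initial state.

A zero of $\det(\mathbf I-\hat{\mathbf g}(s))$ produces a nonzero exponential solution, and hence an eigenvalue. The Laplace transform $\hat{\mathbf g}$ is entire and tends to zero at infinity in every right half-plane. If there is no eigenvalue with $\operatorname{Re}s\ge0$, then $(\mathbf I-\hat{\mathbf g})^{-1}$ is bounded on $\operatorname{Re}s\ge-\omega$ for some $\omega>0$. The Paley–Wiener theorem gives $e^{\omega t}\mathbf w\in L^2$, and exponential stability follows. The converse is immediate.

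(b) For $r=2$ we have $\mathbf v(1)-\mathbf U=\boldsymbol\beta(1)$. Solving $s\boldsymbol\beta-\mathbf M\boldsymbol\beta'=\mathbf{Ge}+\mathbf R$ with $\boldsymbol\beta(0)=\mathbf e$ gives
$$\mathbf{DXe}=\int_0^1e^{s(\mathbf\Phi(1)-\mathbf\Phi(x))}\mathbf M(x)^{-1}\mathbf R(x)\,dx.\tag{9}$$
For $r=1$, one adds $\int_0^1\langle(\widetilde{\mathbf K}-\mathbf K(1,\xi,\cdot))u\rangle d\xi$ to the right side. Since $\mathbf K$ is Lipschitz in $y$, (7) follows.

By Lemma 1, the function $\mathbf K(x,\xi,\cdot)-\mathbf k_0$ and its derivative are both $O(\varepsilon+1-\xi)$. For smooth $g$ we have $\operatorname{err}[g]=-(g(1)-g(0))/(2n)+O(n^{-2})$. Therefore, at grid points $y$,
$$n\mathbf R_K=\mathbf M(1)\mathbf d_2+O(y+\varepsilon+1-\xi),$$
$$n\big(\widetilde{\mathbf K}-\mathbf K(1,\xi,y)\big)=\mathbf d_1+O(y+\varepsilon+1-\xi)\qquad(r=1).$$
For $|s|\le1$, the matrix multiplying $\mathbf R$ in (9) is $\mathbf M(1)^{-1}+O(1-x)$. Fubini's theorem now gives (8) for $r=2$. For $r=1$, the added term supplies $\mathbf d_1\rho$, and the right side of (9) is absorbed in the error. ∎

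## 3. Upper Bound on the Required Number of Channels

**Theorem 1.** *Under Assumption 1, for every $\delta>0$ there is $C_\delta$ such that*
$$n^*(\varepsilon)\le C_\delta\,\varepsilon^{-\gamma-\delta},\qquad0<\varepsilon\le1.$$
*If $\gamma<1$, then $\sup_{0\le\varepsilon\le1}n^*(\varepsilon)<\infty$.*

Two lemmas prepare the proof. Let $s\in\Omega$, and set
$$\ell=\ln\Big(1+\frac1{|s|+\varepsilon+1/n}\Big),\qquad\tau(x,\xi,y)=\int_\xi^x\frac{dx'}{\lambda(x',y)},\qquad P(x,\xi,y)=\frac{e^{-s\tau}}{\lambda(\xi,y)}.$$
Then $|P|\le C/\bar y$, and (6) gives
$$u(x,y)=e^{-s\tau(x,0,y)}\mathbf Q(y)\mathbf e+\int_0^xP(x,\xi,y)f(\xi,y)\,d\xi.\tag{10}$$
For smooth $g$ we have $\langle gu\rangle=g(0)\rho+O(N)$. In particular,
$$\varphi=\sigma_0\rho+O(N),\qquad f(x,y)=\varphi+\big(\sigma(x,y,0)-\sigma_0\big)\rho+O(yN).\tag{11}$$
Formula (10) and variation of constants for $\mathbf v$ give $N(x)\le C+C\int_0^x(|\rho|+N)$. By Gronwall's inequality, (10), and (1),
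$$N(x)\le C+C\int_0^x|\rho|,\qquad\langle|u(x,\cdot)|\rangle\le C+C\ln(2n)\int_0^x(1+|\rho|).\tag{12}$$

**Lemma 3 (Averaging over the slow channels).** *If $|\zeta(y)|\le|s|/(|s|+\bar y)$ at the grid points, then*
$$\int_0^x|\langle\zeta P(x,\xi,\cdot)\rangle|^2d\xi\le C.$$

*Proof.* We may assume $s\ne0$. Extend $a$ smoothly and positively to $-1\le x\le2$. Choose $y_*>0$ such that $\lambda_y$ is bounded below by a positive constant for $y\le y_*$. The channels with $y>y_*$ contribute $O(1)$, so we may set $\zeta=0$ there.

Keeping $\zeta$ fixed, let $F(p)=\langle\zeta e^{-p\tau}/\lambda\rangle$, viewed as a function of $\xi$. First take $p=\mathrm i\omega\ne0$. Bound $\|F\|_x^2$ by the integral of $|F|^2$ against a smooth nonnegative cutoff that is supported in $(-1,2)$ and equals one on $[0,1]$. Expand the square. For $y\ne\eta$, the term indexed by $(y,\eta)$ has phase derivative
$$\omega\Big(\frac1{\lambda(\xi,y)}-\frac1{\lambda(\xi,\eta)}\Big)=\omega\Big(\frac1{\bar y}-\frac1{\bar\eta}\Big)\cdot\frac{\bar y\,\bar\eta}{\lambda(\xi,y)\lambda(\xi,\eta)}\cdot\frac{\lambda(\xi,\eta)-\lambda(\xi,y)}{\eta-y}.$$
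The last two factors are bounded away from zero and bounded in $C^2$ with respect to $\xi$. Two integrations by parts, together with the trivial bound, show that every term is at most
$$\frac{C\,|\zeta(y)\zeta(\eta)|}{\bar y\bar\eta\,\big(1+\omega^2(1/\bar y-1/\bar\eta)^2\big)}.$$
Now use $2|\zeta(y)\zeta(\eta)|/(\bar y\bar\eta)\le|\zeta(y)|^2/\bar\eta^2+|\zeta(\eta)|^2/\bar y^2$ and symmetry. This gives
$$\|F(\mathrm i\omega)\|_x^2\le C\big\langle|\zeta(y)|^2\langle h_y\rangle\big\rangle,\qquad h_y(\eta)=\frac1{\bar\eta^2+\omega^2(\bar\eta/\bar y-1)^2}.$$
On $\mathbb R$, the function $h_y$ is unimodal, with integral $\pi/|\omega|$ and maximum $\omega^{-2}+\bar y^{-2}$. Hence
$$\langle h_y\rangle\le\frac\pi{|\omega|}+\frac1{n\omega^2}+\frac1{n\bar y^2}.$$
By (1), $\langle|\zeta|^2\rangle\le\min\{|s|,2n|s|^2\}$ and $\langle|\zeta|^2\bar y^{-2}\rangle\le2n$. Thus $\|F(\mathrm i\omega)\|_x\le C(1+|s|/|\omega|)$.

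The $L^2(0,x)$-valued function $pF(p)/(p+|s|)$ is bounded and analytic on $\operatorname{Re}p\ge0$. Its norm is at most $C$ on the imaginary axis, and hence on the whole half-plane by the Phragmén–Lindelöf principle. Evaluating at $p=s$ proves the claim. ∎

**Lemma 4 (Amplification bound).** *For every $\delta>0$ and $s\in\Omega$, we have $|\rho|\le C_\delta e^{(\gamma+\delta)\ell}$ on $[0,1]$.*

*Proof.* Take $\zeta=|s|/(|s|+\bar y)$. We have $|e^{-s\tau}-1|\le C\zeta$ and $\bar y/\lambda=1/a_0+O(y+\varepsilon/\bar y)$. Therefore (1) gives
$$\langle(1-\zeta)P\rangle=\ell/a_0(\xi)+O(1).$$
Together with Lemma 3, this yields $\|\langle P\rangle-\ell/a_0\|_x\le C$.

Put $Z(x)=\ell\int_0^x\varphi/a_0$ and $R(x)=1+\|\rho\|_x$. Averaging (10) and using (11), (12), we get
$$\rho=Z+O(R),\qquad Z'=\ell cZ+O(\ell R),\qquad Z(0)=0.$$
Consequently,
$$|\rho(x)|\le CR(x)+C\ell\int_0^xe^{\ell(\Gamma(x)-\Gamma(\xi))}R(\xi)\,d\xi.$$
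For $p\ge1$, let $w(x)=e^{\ell\Gamma(x)+px}$ and $\mathcal M=\max|\rho|/w$. Since $\Gamma$ is nondecreasing, $R\le(1+\mathcal Mp^{-1/2})w$. Hence
$$\mathcal M\le C(1+\ell/p)(1+\mathcal Mp^{-1/2}).$$
Choose $p=\delta\ell+p_\delta$, with $p_\delta$ so large that $C(1+1/\delta)p_\delta^{-1/2}\le1/2$. Then $\mathcal M\le C_\delta$. ∎

*Proof of Theorem 1.* By (7), (12), and Lemma 4,
$$\|\mathbf X(s)\|\le C_\delta\frac{\ln(2n)}n\,e^{(\gamma+\delta)\ell},\qquad s\in\Omega.\tag{13}$$
Here $e^\ell\le2\min\{n,1/\varepsilon\}$. By Lemma 2(a), the closed loop is exponentially stable whenever the right side of (13) is below one on $\Omega$. Both claims follow because $\delta$ is arbitrary. ∎

## 4. Sharp Thresholds and the Unstable Eigenvalues

### 4.1. Statement of the Result

**Theorem 2.** *Let Assumption 1 hold, and let $\sigma(x,0,0)>0$ for all $x\in[0,1]$.*

*(i) If $\gamma\le1$, or if $\gamma<2$ and $\chi<0$, then $\sup_{0\le\varepsilon\le1}n^*(\varepsilon)<\infty$.*

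*(ii) If $\gamma>1$ and $\chi>0$, or if $\gamma>2$ and $\chi<0$, then*
$$n^*(0)=\infty,\qquad\lim_{\varepsilon\to0}\frac{\ln n^*(\varepsilon)}{\ln(1/\varepsilon)}=\gamma.$$
*More precisely, fix $q>1/\gamma$ and let $n\to\infty$ with $0\le\varepsilon\le n^{-q}$. For each integer $k$ with $|k|<\gamma/2$ and $(-1)^k=\operatorname{sgn}\chi$, the closed loop has an unstable eigenvalue*
$$s_k=\omega_n\big(e^{\mathrm i\pi k/\gamma}+o(1)\big),\qquad\omega_n=\Big(\frac{C_*|\chi|(\ln n)^{\gamma-r}}n\Big)^{1/\gamma},$$
*where $C_*>0$ is given in (21). If $\gamma$ is not an even integer, these are the only eigenvalues with $\operatorname{Re}s\ge0$ for large $n$.*

**Remark 1.** In case (ii) with $\varepsilon=0$, every sufficiently large system is unstable. Yet its gains differ from the exact, finite-time stabilizing gains by only $O(1/n)$, by Lemma 1. Thus uniform convergence of the kernels does not by itself imply stabilization.

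### 4.2. Proof of Theorem 2

Throughout this subsection $\sigma_0>0$ and $s\in\Omega$. Note that $\ell\to\infty$ means that $s$, $\varepsilon$, and $1/n$ all tend to zero. Put $z(x)=s/(\ell c(x))$ and
$$\kappa(x)=\frac1{\sigma_0}\left[\Big\langle\frac{\sigma(x,0,\cdot)\sigma(x,\cdot,0)}{z+\lambda}\Big\rangle+\sigma_0'-\mathbf W(x,0)\mathbf M^{-1}\mathbf\Theta(x,0)\right],$$
$$\mathcal E(x)=\exp\int_0^x\kappa,\qquad\ell_*=-\ln\Big(\frac{|s|}\ell+\varepsilon+\frac1n\Big).$$
For large $\ell$ we have $\ell-1\le\ell_*\le\min\{\ell+\ln\ell,\ \ln n\}$.

**Lemma 5 (The amplified mode).** *The following hold uniformly as $\ell\to\infty$.*

*(a) There is a fixed real continuous function $\kappa_0$ such that*
$$\kappa=c\,H\Big(\frac s{\ell\sigma_0}+\frac\varepsilon{a_0}\Big)+\kappa_0+o(1),\qquad H(t)=\Big\langle\frac1{t+y}\Big\rangle.\tag{14}$$
*Moreover, $\kappa=c\ell_*+O(1)$ and $|\operatorname{Im}\kappa|\le\pi c/2+o(1)$.*

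*(b) We have*
$$\rho=\frac{\mathcal E}{\sigma_0}\big(\mathbf{be}+o(1)\big)+O(1),\qquad N\le C+\frac{C|\mathcal E|}\ell,\qquad\langle|u|\rangle\le\frac{C\ln n}\ell|\mathcal E|.$$

*(c) There is a subspace of $\mathbb C^m$ of codimension at most one, depending on $s,\varepsilon,n$, such that $|\rho|\le C$ for its unit vectors $\mathbf e$.*

*Proof.* (a) Since $\operatorname{Re}z\ge0$, we have $|z+\lambda|\ge(|z|+\lambda)/\sqrt2$. Thus
$$\frac{\sigma(x,0,y)\sigma(x,y,0)}{z+\varepsilon+ya(x,y)}-\frac{\sigma_0^2}{z+\varepsilon+ya_0}$$
is uniformly bounded. As $z,\varepsilon\to0$, it converges to a real continuous function, uniformly away from $y=0$. Its average therefore converges uniformly in $x$, which gives (14).

For $\operatorname{Re}t\ge0$, (1) gives $H(t)=H(|t|)+O(1)$, and hence $\kappa=c\ell_*+O(1)$. For $t\ne0$, comparison with integrals also gives
$$|\operatorname{Im}H(t)|\le\int_0^\infty\frac{|\operatorname{Im}t|}{|t+y|^2}dy\le\frac\pi2,\qquad\Big|H(t)-\ln\Big(1+\frac1t\Big)\Big|\le\frac\pi{2n|t|}.\tag{15}$$
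This proves (a). In particular,
$$|\kappa-c\ell|\le C\ln\ell,\qquad|\mathcal E(\xi)|\le e^{-\ell(x-\xi)/C}|\mathcal E(x)|\quad(\xi\le x).\tag{16}$$

(b) As $\sigma_0>0$, relations (11), (12) and Gronwall's inequality give
$$\rho=\frac\varphi{\sigma_0}+O(N),\qquad f=\frac{\sigma(x,y,0)}{\sigma_0}\varphi+O(yN),\qquad N\le C+C\int_0^x|\varphi|.\tag{17}$$
Let $\zeta(x,y)=\sigma(x,0,y)\,z/(z+\lambda)$. Both $\zeta$ and $\zeta_x$ are bounded by $C|s|/(|s|+\bar y)$. By (1), the averages of their moduli are at most $C|s|\ell\le C/\ell$. Insert (10) into $\langle\zeta u\rangle$ and $\langle\zeta_xu\rangle$, write $f=\varphi+O(y(|\varphi|+N))$, and apply Lemma 3. This yields
$$|\langle\zeta u\rangle|+|\langle\zeta_xu\rangle|\le C\big(\ell^{-1}+\|\varphi\|_x\big).$$
Define the amplitude
$$A=\varphi-\langle\zeta u\rangle=\Big\langle\frac{\sigma(x,0,\cdot)\lambda}{z+\lambda}\,u\Big\rangle+\mathbf W(x,0)\mathbf v.$$
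Since $\lambda u_x=f-su$ and $s=c\ell z$,
$$A'=\Big\langle\frac{\sigma(x,0,\cdot)f}{z+\lambda}\Big\rangle-c\ell\langle\zeta u\rangle+\langle\sigma_x(x,0,\cdot)u\rangle-\langle\zeta_xu\rangle+\big(\mathbf W(x,0)\mathbf v\big)'.$$
We also have $\mathbf v'=-\mathbf M^{-1}\mathbf\Theta(x,0)\rho+O(N)$. By (17), the first, third, and fifth terms therefore add up to $\kappa\varphi+O(N)$. Hence
$$A'=\kappa A+(\kappa-c\ell)\langle\zeta u\rangle-\langle\zeta_xu\rangle+O(N),$$
and so
$$|A'-\kappa A|\le C(1+\|\varphi\|_x)\ln\ell,\qquad|\varphi-A|\le C\big(\ell^{-1}+\|\varphi\|_x\big).\tag{18}$$

Let $\mathcal M=\max|\varphi/\mathcal E|$. By (16), we have $|\mathcal E|\ge1$, $\|\varphi\|_x\le C\mathcal M\ell^{-1/2}|\mathcal E(x)|$, and $\int_0^1|\mathcal E|^{-1}\le C/\ell$. Also $A(0)=\mathbf{be}+O(1/\ell)$. Integrating $(A/\mathcal E)'$ and using (18) gives
$$\varphi/\mathcal E=\mathbf{be}+O\big((1+\mathcal M)\ell^{-1/2}\ln\ell\big).$$
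Thus $\mathcal M\le C$ and $\varphi=\mathcal E(\mathbf{be}+o(1))$. Now (b) follows from (12), (16), and (17).

(c) The condition $A(1)=0$ is one linear condition on $\mathbf e$. Under it, integrating (18) backward from $x=1$ and using (16) gives
$$\|A\|_\infty\le C\,\frac{\ln\ell}\ell\,(1+\|\varphi\|_\infty).$$
Squaring the second inequality in (18) and applying Gronwall's inequality gives $\|\varphi\|_\infty\le C(1+\|A\|_\infty)$. For large $\ell$, it follows that $\varphi$ is bounded. By (17), so is $\rho$. ∎

We use part (c) through the following fact. If an $m\times m$ matrix $\mathbf X$ has norm at most $\eta\le1/2$ on a subspace of codimension at most one, then
$$\det(\mathbf I-\mathbf X)=1-\operatorname{tr}\mathbf X+O\big(\eta(1+\|\mathbf X\|)\big).\tag{19}$$
Indeed, $\mathbf X=\mathbf S+\mathbf B$ with $\|\mathbf S\|\le\eta$ and $\operatorname{rank}\mathbf B\le1$. The determinant then equals $\det(\mathbf I-\mathbf S)\big(1-\operatorname{tr}[(\mathbf I-\mathbf S)^{-1}\mathbf B]\big)$.

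**Lemma 6 (Asymptotics of the characteristic function).** *Consider the law (5), and let*
$$J=\frac{\mathcal E(1)}{\sigma_0(1)\,(c(1)\ell)^r}.$$
*As $n\to\infty$, uniformly in $s\in\Omega$ and $\varepsilon\in[0,1]$, we have $\mathcal D=1+o(1)$ where $\ell\le\ln n/(\gamma+2)$, and*
$$\mathcal D=1-\chi J/n+o(1+|J|/n)\tag{20}$$
*where $\ell\ge\ln n/(\gamma+2)$.*

*Proof.* The first claim follows from (13) with $\delta=1$.

In the second region, Lemma 5(b) gives $\langle|u|\rangle\le C|\mathcal E|$. Substitute $1-\xi=t/\ell$. By (16) and dominated convergence,
$$\int_0^1(1-\xi)^{r-1}\frac{\mathcal E}{\sigma_0}\,d\xi=J(1+o(1)),\qquad\int_0^1(1-\xi)^{r-1}|\mathcal E|\,d\xi\le C|J|.$$
In the same way, the error terms in (8) are $O\big(1+(\varepsilon+1/\ell)|J|\big)$. This is $o(|J|)$, since $|J|\ge e^{\gamma\ell}/(C\ell^r)$. Hence
$$\mathbf X=\frac Jn\big(\mathbf D_0^{-1}\mathbf d_r\mathbf b+o(1)\big).$$
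By (7), (12), and Lemma 5(c), formula (19) applies with $\eta=C\ln n/n$. This gives (20). ∎

*Proof of Theorem 2.* For large $n$, zeros of $\mathcal D$ in $\Omega$ can lie only in the second region of Lemma 6.

(i) If $\gamma\le1$, then $|J|\le Ce^{\gamma\ell_*}/\ell\le Cn^\gamma/\ell=o(n)$, so $\mathcal D=1+o(1)$. Now let $\gamma<2$ and $\chi<0$. Lemma 5(a) gives $|\arg J|\le\gamma\pi/2+o(1)$, which is bounded away from $\pi$. Hence $|1-\chi J/n|\ge(1+|J|/n)/C$. In both cases, $\mathcal D$ has no zero in $\Omega$ for large $n$, uniformly in $\varepsilon$. Lemma 2(a) gives stability.

(ii) Let $\varepsilon\le n^{-q}$, and first consider $|s|=n^{-1/\gamma+o(1)}$. Since $\gamma>1$ and $q>1/\gamma$, we have $\ell\sim\gamma^{-1}\ln n$ and $\varepsilon+1/n=o(|s|/\ell)$. By (14) and (15),
$$\kappa=c\ln(\ell\sigma_0/s)+\kappa_0+o(1).$$
Therefore, with principal powers,
$$\frac{\chi J}n=\operatorname{sgn}(\chi)\Big(\frac{\omega_n}s\Big)^\gamma(1+o(1)),\qquad C_*=\frac{\gamma^{r-\gamma}\exp\int_0^1(c\ln\sigma_0+\kappa_0)\,dx}{\sigma_0(1)\,c(1)^r}.\tag{21}$$
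By (20), $\mathcal D(\omega_nw)\to1-\operatorname{sgn}(\chi)w^{-\gamma}$ locally uniformly on $\operatorname{Re}w>0$. The zeros of the limit are simple, and they are the points $e^{\mathrm i\pi k/\gamma}$ listed in the theorem. Hurwitz's theorem gives exactly one eigenvalue near each of them. The list is nonempty: it contains $k=0$ if $\chi>0$, and $k=\pm1$ if $\chi<0$ and $\gamma>2$.

Conversely, along any sequence of zeros in $\Omega$, (20) forces $\chi J/n\to1$. Since $\ln|J|=\gamma\ell+O(\ln\ell)$, we get $\ell\sim\gamma^{-1}\ln n$, and hence $|s|=n^{-1/\gamma+o(1)}$. Then (21) gives $(s/\omega_n)^\gamma\to\operatorname{sgn}\chi$. If $\gamma$ is not an even integer, this limit equation has no root on the imaginary axis. The eigenvalues found above are then the only ones.

Taking $\varepsilon=0$ gives $n^*(0)=\infty$. For small $\varepsilon>0$, the system with $n=\lfloor\varepsilon^{-1/q}\rfloor$ is unstable, so $n^*(\varepsilon)\ge\varepsilon^{-1/q}$. Let $q\downarrow1/\gamma$ and combine this with Theorem 1. ∎

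## 5. Stabilization by Corrected Continuum Kernels

### 5.1. Control Design and Stability Result

The sampling error feeds back the amplified mode mainly from $x=1$, where its phase lag can approach $\gamma\pi/2$. We add a feedback of the ensemble average $\langle u\rangle$ that dominates this error. Its weight is chosen so that the loop gain passes through one while the phase lag is still small.

If $\mathbf b\ne0$, fix $\mathbf h\in\mathbb R^m$ with $\mathbf b\mathbf D_0^{-1}\mathbf h=1$. For $\vartheta>0$, define
$$\mathbf U=\int_0^1\Big(\big\langle\big(\widetilde{\mathbf K}(\xi,\cdot)-\mathbf h\,k_\vartheta(\xi)\big)u\big\rangle+\mathbf L(1,\xi)\mathbf v\Big)d\xi,\qquad k_\vartheta=\vartheta\,e^{-\Gamma^2/(2\vartheta)}.\tag{22}$$
The correction has size at most $\vartheta|\mathbf h|$ and does not depend on $n$, $\varepsilon$, or $y$.

**Theorem 3.** *Let Assumption 1 hold, with $\sigma(x,0,0)>0$ on $[0,1]$ and $\mathbf b\ne0$. For every sufficiently small $\vartheta>0$, there is $n_\vartheta$ such that (22) exponentially stabilizes (2) for all $n\ge n_\vartheta$ and all $\varepsilon\in[0,1]$.*

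There is no restriction on $\gamma$. Since $\chi\ne0$ implies $\mathbf b\ne0$, the theorem covers all of Theorem 2(ii).

### 5.2. Proof of Theorem 3

Set
$$Y=\int_0^1\frac{k_\vartheta\mathcal E}{\sigma_0}\,dx,\qquad Y_+=\int_0^1\frac{k_\vartheta|\mathcal E|}{\sigma_0}\,dx.$$

**Lemma 7 (Absence of cancellation).** *There are $\ell_0,\vartheta_0>0$ such that $|1+Y|\ge(1+Y_+)/4$ whenever $s\in\Omega$, $\ell\ge\ell_0$, and $0<\vartheta\le\vartheta_0$.*

*Proof.* Use $g=\Gamma(x)\in[0,\gamma]$ as the variable of integration. By Lemma 5(a), the integrand of $Y_+$ is within constant factors of
$$\vartheta\exp\big(\ell_*g-g^2/(2\vartheta)\big).$$
This function is largest at $g_*=\min\{\vartheta\ell_*,\gamma\}$. On either side of $g_*$, it equals $e^{-t^2/(2\vartheta)}$ times a nonincreasing function of $t=|g-g_*|$. Hence the mean of $|g-g_*|$, weighted by the integrand of $Y_+$, is $O(\sqrt\vartheta)$.

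For large $\ell$, the phase $\int_0^x\operatorname{Im}\kappa$ is $2$-Lipschitz in $g$, again by Lemma 5(a). Let $\theta_*$ be its value at $g_*$. For small $\vartheta$,
$$|Y-e^{\mathrm i\theta_*}Y_+|\le Y_+/4,\qquad|\theta_*|\le2g_*.$$
If $g_*\le1/2$, then $\cos\theta_*>1/2$, and so $\operatorname{Re}(1+Y)\ge1+Y_+/4$.

If $g_*>1/2$, then on $1/4\le g\le1/2$ the exponent above is at least $(g-g^2)/(2\vartheta)\ge3/(32\vartheta)$. Thus $Y_+\ge5$ for small $\vartheta$. It follows that $|1+Y|\ge\frac34Y_+-1\ge(1+Y_+)/4$. ∎

*Proof of Theorem 3.* Under (22),
$$\mathbf{Xe}=\mathbf X_0\mathbf e-\mathbf D^{-1}\mathbf h\int_0^1k_\vartheta\rho\,dx,$$
where $\mathbf X_0$ corresponds to (5). For large $\ell$, estimate (7) and Lemma 5(b) give $\|\mathbf X_0\|\le C_\vartheta Y_+\ln n/n$ and
$$\mathbf X=\mathbf X_0-Y\mathbf D_0^{-1}\mathbf{hb}+o(Y_+)+O(\vartheta).$$
Here $o(\cdot)$ refers to $\ell\to\infty$ and is uniform in $\vartheta$. On the subspace of Lemma 5(c), the norm of $\mathbf X$ is at most $C(\vartheta+\ln n/n)$. For small $\vartheta$ and large $n$, (19) therefore gives
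$$|\mathcal D-(1+Y)|\le(1+Y_+)\Big(o(1)+C\vartheta+C_\vartheta\frac{\ln n}n\Big).$$
Fix $\ell_1\ge\ell_0$ so that the $o(1)$ term is below $1/16$ for $\ell\ge\ell_1$. Next take $\vartheta$ small, and then $n$ large, so that each of the other two terms is below $1/16$. By Lemma 7, $\mathcal D\ne0$ wherever $\ell\ge\ell_1$.

Where $\ell\le\ell_1$, Lemma 4 and (13) give $\|\mathbf X\|\le C_{\ell_1}(\vartheta+\ln(2n)/n)$. This is below one for small $\vartheta$ and large $n$. Thus $\mathcal D$ has no zero in $\Omega$, and Lemma 2(a) completes the proof. ∎

## 6. Closed-Form Example

Take $m=1$, $\lambda=\varepsilon+y$, $\mu=1$, $W=0$, $Q=1$, and constant couplings $\sigma\equiv\gamma>0$ and $\Theta\equiv\theta\ne0$. Let $\alpha=\ln\frac{2+\varepsilon}{1+\varepsilon}$ and $p=\gamma\alpha+\theta(1-\alpha)$. Substitution in (3) shows that the continuum kernels are
$$K=-\frac{\theta e^{p(x-\xi)}}{1+\varepsilon+y},\qquad L=-\theta(1-\alpha)e^{p(x-\xi)}.$$
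Here $\chi=-\gamma\theta/2$ for mean-value sampling and $\chi=-\gamma^2\theta/4$ for pointwise sampling. For either rule, Theorem 2 gives:

| Coupling | $n^*$ bounded | $n^*=\varepsilon^{-\gamma+o(1)}$ and $n^*(0)=\infty$ |
|---|---|---|
| $\theta<0$ | $\gamma\le1$ | $\gamma>1$ |
| $\theta>0$ | $\gamma<2$ | $\gamma>2$ |

The size of $\theta$ does not affect these thresholds. By Theorem 3, subtracting $(\vartheta/\gamma)e^{-\gamma^2\xi^2/(2\vartheta)}$ from $K(1,\xi,y)$, with $\vartheta$ small, makes $n^*$ bounded in every case.

Formula (20) can be checked directly at $s=\varepsilon=0$ with pointwise sampling. Let $H_n=\sum_{l\le n}1/l$ and $\delta_n=\langle(1+y)^{-1}\rangle-\ln2\sim-1/(4n)$. Then (6) gives $\rho=e^{\gamma H_nx}$, and integration yields
$$\mathcal D(0)=1+\theta\delta_n\int_0^1e^{p(1-\xi)}\Big(1-\frac{e^{\gamma H_n\xi}-1}{H_n}\Big)d\xi=1+\frac{\theta e^{\gamma H_n}}{4\gamma nH_n^2}(1+o(1)).$$
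This agrees with (20).

## 7. Conclusions and Discussion

Under Assumption 1, the number of channels needed by the continuum design grows at most polynomially in the inverse of the slowest speed. When the slowest channels have positive self-coupling and $\chi\ne0$, this number is bounded below a critical index and grows with the exact exponent $\gamma$ above it. A fixed small correction of the gain removes that growth and keeps the kernel computation independent of $n$.

For the uncorrected law, three cases are covered only by the upper bound of Theorem 1:

- $\gamma=2$ with $\chi<0$;
- $\gamma>1$ with $\chi=0$;
- $\gamma\ge1$ with $\sigma(x,0,0)$ not everywhere positive.

Our stability statements concern each finite system. We do not claim a decay rate or overshoot bound that is uniform in $n$ and $\varepsilon$.

## Appendix A. Proof of Lemma 1

The rows of (3) decouple. Fix $i$ and let $F=(K_i,L_{i,1},\dots,L_{i,m})$. As in [1, Sect. 3] and [4], follow from $(x,\xi)$ the vector field

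- $(-\mu_i(x),\lambda(\xi,y))$ for $K_i$,
- $(-\mu_i(x),-\mu_j(\xi))$ for $L_{i,j}$ with $j\ge i$,
- $(\mu_i(x),\mu_j(\xi))$ for $L_{i,j}$ with $j<i$.

Each curve leaves $\mathcal T$ transversally through a side that carries boundary data for that component. Transversality is uniform down to $\lambda=0$, because $\lambda+\mu_i\ge\min\mu_i$. Integration along the curves gives $F=F_0+\mathcal S_\nu F$. The operator $\mathcal S_\nu$ consists of integrals along the curves and, in the $L$ components only, a boundary term involving $K_i$ on $\xi=0$.

*Existence and uniqueness.* Let $\varpi=\Phi_i(x)-q_0\Phi_i(\xi)$, a variant of the weight in [4]. Its derivatives along the three types of field are
$$-1-q_0\frac{\lambda(\xi,y)}{\mu_i(\xi)},\qquad-1+q_0\frac{\mu_j(\xi)}{\mu_i(\xi)},\qquad1-q_0\frac{\mu_j(\xi)}{\mu_i(\xi)}.$$
All are uniformly negative when $q_0<1$ is close to one. In the norm
$$\|F\|=\sup e^{-p\varpi}\max\big\{|K_i|,\ p^{-1/2}\max_j|L_{i,j}|\big\},$$
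each integration along a curve gains a factor $C/p$, and the boundary term has norm at most $Cp^{-1/2}$. Hence $\|\mathcal S_\nu\|\le Cp^{-1/2}$. For large fixed $p$, this is a contraction uniformly in $\nu$ and $\varepsilon$.

*Regularity.* For $j>i$, the function $\Phi_j(\xi)-\Phi_i(x)$ is constant along the field of $L_{i,j}$. Its derivative along each of the other fields is bounded away from zero. Those fields therefore cross the possible jump curve at most once. Their exit times, and their crossing times truncated to the interval of integration, are Lipschitz in $(x,\xi,y,\varepsilon)$.

Splitting each integral at the crossing times shows that $F\mapsto F_0+\mathcal S_\nu F$ preserves the regularity class stated in the lemma. For $j<i$, this uses the compatibility at $(1,1)$. Let $\nabla F$ denote the local Lipschitz constants, taken on each side of the jump curves. Variations of the integration limits involve only values of $F$, so
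$$\|\nabla(F_0+\mathcal S_\nu F)\|\le Cp^{-1/2}\|\nabla F\|+C_p(1+\|F\|).$$
For large $p$, the successive approximations thus have uniformly bounded Lipschitz constants, and so does their limit.

*Estimate (4).* The characteristic of $K_i$ reaches the diagonal in time $O(x-\xi)$. The $y$-derivative of its position at time $t$ is $O(t)$. Hence the $y$-derivatives of its exit point, exit time, and crossing times are $O(x-\xi)$. The integral term in $K_i$ therefore has Lipschitz constant $O(x-\xi)$ in $y$. The smooth boundary term has $y$-derivative $\partial_yK_i(x,x,y)+O(x-\xi)$. This proves (4).

*Comparison.* Let $F,\mathcal S$ belong to the continuum kernels and $F^n,\mathcal S^n$ to the exact kernels. Then
$$F^n-F=\mathcal S^n(F^n-F)+(\mathcal S^n-\mathcal S)F.$$
The last term consists of quadrature errors of functions that are Lipschitz in the ensemble variable, so it is $O(1/n)$. The contraction estimate gives $\|F^n-F\|\le C/n$. ∎

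## References

1. J.-P. Humaloja, N. Bekiaris-Liberis, Backstepping control of continua of linear hyperbolic PDEs and application to stabilization of large-scale $n+m$ coupled hyperbolic PDE systems, arXiv:2410.22067.
2. J.-P. Humaloja, N. Bekiaris-Liberis, Stabilization of a class of large-scale systems of linear hyperbolic PDEs via continuum approximation of exact backstepping kernels, arXiv:2403.19455.
3. V. Alleaume, M. Krstic, Ensembles of hyperbolic PDEs: stabilization by backstepping, IEEE Trans. Automat. Control 70 (2025).
4. L. Hu, F. Di Meglio, R. Vazquez, M. Krstic, Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs, IEEE Trans. Automat. Control 61 (2016) 3301–3314.
5. L. Hu, R. Vazquez, F. Di Meglio, M. Krstic, Boundary exponential stabilization of 1-dimensional inhomogeneous quasi-linear hyperbolic systems, SIAM J. Control Optim. 57 (2019) 963–998.
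6. J.-P. Humaloja, N. Bekiaris-Liberis, Observer-based output-feedback backstepping stabilization of continua of hyperbolic PDEs and application to large-scale $n+m$ coupled hyperbolic PDEs, arXiv:2503.08209.
7. J.-P. Humaloja, N. Bekiaris-Liberis, Micro-macro backstepping control of large-scale hyperbolic systems, arXiv:2510.12456.
8. G. A. de Andrade, R. Vazquez, I. Karafyllis, M. Krstic, Backstepping control of a hyperbolic PDE system with zero characteristic speed states, IEEE Trans. Automat. Control 69 (2024).
9. Z. Wang, W. Yang, Backstepping stabilization of a hyperbolic system with a zero characteristic speed, arXiv:2610.10835.
10. J. Lehner, G. M. Wing, On the spectrum of an unsymmetric operator arising in the transport theory of neutrons, Comm. Pure Appl. Math. 8 (1955) 217–234.
11. R. Romanov, Estimates of solutions of linear Boltzmann equation at large time and spectral singularities, arXiv:1007.2799.
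12. F. Golse, P.-L. Lions, B. Perthame, R. Sentis, Regularity of the moments of the solution of a transport equation, J. Funct. Anal. 76 (1988) 110–125.
13. H. L. Montgomery, R. C. Vaughan, Hilbert's inequality, J. London Math. Soc. (2) 8 (1974) 73–82.
14. K. M. Case, Elementary solutions of the transport equation and their applications, Ann. Physics 9 (1960) 1–23.
15. D. Matignon, Stability results for fractional differential equations with applications to control processing, in: Computational Engineering in Systems Applications, Lille, 1996, pp. 963–968.
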